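# The Exact Error Floor of Restarted Mean-Field Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Yang, Jordan and Wang (2021) analyzed an actor-critic (AC) method whose critic is an infinitely wide two-layer network, restarted whenever it leaves a Wasserstein ball. For output scale $\alpha$ and timescale ratio $\eta$, they bounded the average suboptimality up to time $T$ by $O(T^{-1}+\alpha^{-1/2}+\alpha^{1/4}\eta^{-1/2})$. We prove that the worst case is $\Theta(T^{-1}+\alpha^{-1}+\eta^{-1/2})$. The last two terms do not vanish with time. For each of them we construct a finite, exactly realizable problem on which the actor converges to a suboptimal action. In the first problem, the motion of the features traps the critic and causes infinitely many restarts. In the second, actor and critic oscillate forever at a rarely sampled state. The floor in $\eta$ disappears once $\eta$ exceeds a constant multiple of a state coverage coefficient, and this threshold is sharp up to a constant.

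## 1 Introduction

An AC method improves a policy, the actor, using a running estimate of its value function, the critic (Konda and Tsitsiklis, 2000). With a neural critic, two effects complicate the analysis: the features move during training, and so does the function being estimated.

Zhang et al. (2021) control both effects in a mean-field model. Their critic follows temporal-difference (TD) learning and runs $\eta$ times faster than the actor, which follows replicator dynamics. A restart rule keeps the distribution of neurons within Wasserstein distance $O(1/\alpha)$ of its initialization. The resulting bound on the average suboptimality is
$$O\big(T^{-1}+\alpha^{-1/2}+\alpha^{1/4}\eta^{-1/2}\big).\tag{1.1}$$
For fixed $\alpha$ and $\eta$, this bound does not tend to zero, although the dynamics are noiseless and every value function is representable. This leads to our question:

*Does the algorithm really have an error floor, and if so, what is its order?*

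We show that the worst case over the admissible problems and networks is
$$\Theta\big(T^{-1}+\alpha^{-1}+\eta^{-1/2}\big).\tag{1.2}$$
To guarantee accuracy $\epsilon$, (1.1) asks for $\alpha\asymp\epsilon^{-2}$ and $\eta\asymp\epsilon^{-3}$. By (1.2), the right orders are $\alpha\asymp\epsilon^{-1}$ and $\eta\asymp\epsilon^{-2}$. In particular, however fast the critic runs, the worst-case loss is at least proportional to the radius within which the representation may move.

The main work is in two constructions.

1. **A trap for the neurons.** Fitting one group of actions drives most neurons into local minima of the error on a second group. The critic compensates by moving a weakly observed weight in the wrong direction until it is restarted. Every epoch repeats the mistake, and the actor accumulates it.
2. **An oscillator.** At a state of sampling weight about $1/\eta$, the critic comes to prefer whichever action is not being played. Shared features carry an error of order $\eta^{-1/2}$ from there to a well-sampled state.

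**Related Work.** Our upper bound refines the Wasserstein Lyapunov argument of Zhang et al. (2020, 2021). The earlier paper bounds the root-mean-square error of mean-field TD with the same floor $\alpha^{-1/2}$. Agazzi and Lu (2022) study the fixed points of mean-field TD, and Settai et al. (2026) prove convergence after adding noise and regularization. Zorba et al. (2025) prove convergence of an entropy-regularized AC flow with a linear critic, a nondegenerate feature covariance and a growing timescale ratio. Liu et al. (2025) and Chen et al. (2026) treat tabular critics. We know of no earlier improvement of (1.1), and of no lower bound, for this algorithm.

Policy oscillation under approximation is classical (Gordon, 1996; Bertsekas and Tsitsiklis, 1996), as is cycling under adversarial update orders (Williams and Baird, 1993). Our oscillator is in that spirit, but it is realizable, follows the prescribed sampling rule and survives restarts. Ha (2026) uses a cycle to bound the timescale ratio needed in gradient descent-ascent. Our coverage result uses a small-gain argument, as do Olshevsky and Gharesifard (2023). Boix-Adserà and Littwin (2023) determine how long the lazy approximation of Chizat et al. (2019) remains valid, whereas we study the loss at arbitrarily long times.

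**Notation.** We write $\|f\|_{p,\mu}$ for the $L^p(\mu)$ norm and $\mu\otimes\pi$ for $\mu(\mathrm ds)\pi(\mathrm da\,|\,s)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Background

### 2.1 Policy Optimization

Let $(\mathcal S,\mathcal A,\gamma,P,r,\mathcal D_0)$ be a discounted Markov decision process (MDP) whose pairs $x=(s,a)\in\mathbb R^d$ satisfy $\|x\|\le1$. A policy $\pi$ has value functions $Q^\pi,V^\pi$, return $J(\pi)=\int V^\pi\,\mathrm d\mathcal D_0$, and transition kernel $P^\pi$ on pairs. Its visitation measure from a distribution $\mu$ on pairs is
$$\mathcal E^\pi_\mu=(1-\gamma)\sum_{k\ge0}\gamma^k\mu(P^\pi)^k.$$
Let $\pi^*$ be optimal, and write $\mathcal E^{\pi^*}_{\mathcal D_0\otimes\pi^*}=\mathcal E^*\otimes\pi^*$. The performance difference lemma (Kakade and Langford, 2002) states that
$$(1-\gamma)\big(J(\pi^*)-J(\pi)\big)=\mathbb E_{s\sim\mathcal E^*}\big\langle Q^\pi(s,\cdot),\pi^*(\cdot|s)-\pi(\cdot|s)\big\rangle.\tag{2.1}$$

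### 2.2 Wasserstein Space

The distance $W_2(\rho,\rho')$ is the minimum of $(\mathbb E\|\theta-\theta'\|^2)^{1/2}$ over couplings of $\rho$ and $\rho'$. We put $\widetilde W_2=\alpha W_2$. If $\rho$ has a density, Brenier's theorem gives an optimal coupling in which $\theta'$ is a function of $\theta$ (Villani, 2003).

## 3 Algorithm

We recall the algorithm of Zhang et al. (2021). A neuron has parameter $\theta=(b,w_0,w)\in\mathbb R^{d+2}$, and the critic is
$$Q(x;\rho)=\alpha\int\sigma(x;\theta)\,\rho(\mathrm d\theta),\qquad\sigma(x;\theta)=B\,\beta(b)\,\tilde\sigma(w_0+w^\top x).$$
It starts from $\rho_0=\mathcal N(0,I)$. Write $Q_t=Q(\cdot;\rho_t)$ and $\delta_t=r+\gamma P^{\pi_t}Q_t-Q_t$.

**Mean-field dynamics.** Fix a base distribution $\tilde\phi_0$ on pairs, with state marginal $\phi_0$. The measure $\rho_t$ is the law of $\theta_t$, where
$$\dot\theta_t=\frac\eta\alpha\,\mathbb E_{x\sim\Phi_t}\big[\delta_t(x)\nabla_\theta\sigma(x;\theta_t)\big],\qquad\Phi_t=\mathcal E^{\pi_t}_{(\tilde\phi_0+\phi_0\otimes\pi_t)/2},\tag{3.1}$$
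$$\partial_t\pi_t(a|s)=\pi_t(a|s)\big(Q_t(s,a)-\langle Q_t(s,\cdot),\pi_t(\cdot|s)\rangle\big).\tag{3.2}$$

**Restarting.** When $\widetilde W_2(\rho_t,\rho_0)$ reaches a threshold $R$, the critic is reset to $\rho_0$ and the actor is kept. An *epoch* is an interval between resets. We write $N(T)$ for the number of resets up to time $T$, and
$$\mathrm{Gap}(T)=\frac1T\int_0^T\big(J(\pi^*)-J(\pi_t)\big)\,\mathrm dt.$$

## 4 Main Result

**Assumption 4.1 (Network).** The functions $\beta$ and $\tilde\sigma$ are odd, bounded and Lipschitz, with Lipschitz derivatives. Moreover, $\beta$ is strictly monotone, so $c_\beta=\mathbb E_{\rho_0}\beta'(b)\ne0$.

Under this assumption, (3.1)–(3.2) is a locally Lipschitz equation for the neurons and the logits, so it has a unique solution. Speeds are bounded, so restarts do not accumulate.

We say that $h$ *represents* $f$ if $f(x)=\mathbb E_{\rho_0}[\tilde\sigma(w_0+w^\top x)h(w_0,w)]$ on $\mathcal S\times\mathcal A$.

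**Assumption 4.2 (MDP).** We have $0\le r\le M$ and $P(\mathrm ds'|x)=p(s'|x)\varphi(\mathrm ds')$ for a probability measure $\varphi$. The functions $r$ and $p(s'|\cdot)$ are represented by functions $h_r$ and $h_{s'}$, measurable in $s'$, whose $L^2(\rho_0)$ norms are at most $M$.

Both assumptions follow from those of Zhang et al. (2021). Our examples also satisfy their original assumptions, as we check in §B.1.

Let $\phi_1=\int P(\cdot|x)\tilde\phi_0(\mathrm dx)$, and define
$$\zeta=\mathbb E_{\mathcal E^*}\mathrm{KL}(\pi^*\|\pi_0),\qquad\kappa=\Big\|\frac{\mathcal E^*\otimes\pi^*}{\tilde\phi_0}\Big\|_\infty,\qquad\chi=\Big\|\frac{\varphi}{\phi_0+\gamma\phi_1}\Big\|_\infty,\qquad D=\frac{M+\gamma M^2/(1-\gamma)}{B|c_\beta|}.$$
The quantities $\zeta$ and $\kappa$ are those of Zhang et al. (2021). They require $R$ to be at least three times a bound on the distance from $\rho_0$ to a network representing $Q^\pi$, and $D$ is our version of that bound. The state coverage coefficient $\chi$ may be infinite.

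### 4.1 Upper Bound

**Theorem 4.3 (Improved Guarantee).** Suppose that Assumptions 4.1 and 4.2 hold and $R\ge3D$. There is a constant $C$, depending only on $\gamma,M,B,R,\beta$ and the bounds on $\tilde\sigma$, such that for all $\alpha,\eta,T\ge1$,
$$\mathrm{Gap}(T)\le\frac{\zeta}{(1-\gamma)T}+C\sqrt\kappa\Big(\frac1\alpha+\frac1{\sqrt\eta}\Big).$$
If in addition $\eta\ge C\chi$, then $1/\sqrt\eta$ can be replaced by $1/\sqrt{\eta T}$, and $N(T)\le C(1+\eta T/\alpha^2)$.

*Proof.* See §A.1.

### 4.2 Matching Lower Bounds

Let $\mathfrak C(M,\bar L)$ be the class of instances (an MDP, $\pi_0$, $\tilde\phi_0$ and a network) that satisfy Assumptions 4.1 and 4.2 with
$$\gamma=\tfrac12,\quad\beta=\tanh,\quad|\tilde\sigma|\le\bar L,\quad|\tilde\sigma'|,|\tilde\sigma''|\le2,\quad\zeta\le\log2,\quad\kappa\le4.$$
In the next two theorems, $M_0$ is a large absolute constant, and $B\ge1$ and $R\ge M_0/B$ are arbitrary. The constants $\bar L,c,C,\alpha_0,\eta_0$ depend only on $B$ and $R$. Neither $D$ nor the corresponding bound of Zhang et al. (2021) involves $\bar L$, so this order of choices is not circular.

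**Theorem 4.4 (Floor in the Output Scale).** For each $\alpha\ge\alpha_0$, there is an instance in $\mathfrak C(M_0,\bar L)$ with one state and finitely many actions such that, for every $\eta\ge1$,
$$\lim_{t\to\infty}\big(J(\pi^*)-J(\pi_t)\big)\ge\frac c\alpha,\qquad\liminf_{T\to\infty}\frac{N(T)}T\ge\frac{c\eta}{\alpha^2}.$$
If $\eta\ge\alpha$, then $J(\pi^*)-J(\pi_t)\ge c/\alpha$ for all $t\ge0$.

*Proof.* See §A.3.

This instance has $\chi\le1$, so the restart count in Theorem 4.3 is also of the right order.

**Theorem 4.5 (Floor in the Timescale Ratio).** For each $\eta\ge\eta_0$, there is an instance in $\mathfrak C(M_0,\bar L)$ with two states, six actions and $\chi\le C\eta$ such that, for every $\alpha\ge\alpha_0$,
$$J(\pi^*)-J(\pi_t)\ge c/\sqrt\eta\qquad\text{for all }t\ge0.$$
The probability of the optimal action at the initial state tends to zero.

*Proof.* See §A.4.

Thus the condition $\eta\ge C\chi$ cannot be weakened by more than a constant factor. Combining the three theorems gives (1.2).

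**Corollary 4.6 (Exact Worst Case).** Fix $M\ge M_0$, $B\ge1$, $R\ge3D$, and then a sufficiently large $\bar L$. Uniformly over $T\ge1$, $\alpha\ge\alpha_0$ and $\eta\ge\eta_0$,
$$\sup_{\mathfrak C(M,\bar L)}\mathrm{Gap}(T)\asymp\frac1T+\frac1\alpha+\frac1{\sqrt\eta}.$$

*Proof.* See §A.5.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.3

**A comparison network.** By the Bellman equation, $h_\pi=h_r+\gamma\int V^\pi(s')h_{s'}\,\varphi(\mathrm ds')$ represents $Q^\pi$. Let $\rho_\pi$ be the law under $\rho_0$ of
$$\big(b+h_\pi(w_0,w)/(\alpha Bc_\beta),\ w_0,\ w\big).$$
A Taylor expansion of $\beta$, and the couplings given by this definition, yield
$$\|Q(\cdot;\rho_\pi)-Q^\pi\|_\infty\le\frac C\alpha,\qquad\widetilde W_2(\rho_\pi,\rho_0)\le D,\qquad\widetilde W_2(\rho_\pi,\rho_{\pi'})\le C\|V^\pi-V^{\pi'}\|_{1,\varphi}.\tag{A.1}$$

**Speed of the target.** Put $e_t=Q_t-Q^{\pi_t}$, $\|e_t\|=\|e_t\|_{2,\Phi_t}$ and $v_t=\|\partial_tV^{\pi_t}\|_{1,\varphi}$. Differentiating the Bellman equation along (3.2) gives
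$$\partial_tV^{\pi_t}(s)=(1-\gamma)^{-1}\,\mathbb E_{s'}\,\mathrm{Cov}_{\pi_t(\cdot|s')}(Q^{\pi_t},Q_t),$$
where $s'$ follows the state visitation measure of $\pi_t$ from $s$. Since $Q(\cdot;\rho_0)=0$, the restart rule gives $|Q_t|\le C$. Hence $v_t\le C$.

The covariance equals $\mathrm{Var}(Q^{\pi_t}+e_t/2)-\mathrm{Var}(e_t)/4$, so its negative part is at most $\mathrm{Var}(e_t)/4$. Moreover,
$$2\Phi_t\ge\mathcal E^{\pi_t}_{\phi_0\otimes\pi_t}+\gamma\,\mathcal E^{\pi_t}_{\phi_1\otimes\pi_t}\ge\chi^{-1}\mathcal E^{\pi_t}_{\varphi\otimes\pi_t}.$$
Using $|z|=z+2z^-$ and $0\le V^\pi\le M/(1-\gamma)$, we obtain for finite $\chi$
$$\int_0^Tv_t\,\mathrm dt\le C+C\chi\int_0^T\|e_t\|^2\,\mathrm dt.\tag{A.2}$$

**The critic.** Let $W_t=\widetilde W_2(\rho_t,\rho_{\pi_t})\le R+D$. This function is Lipschitz within epochs. Take an optimal coupling $(\theta,\theta^*)$ at time $t$ and move $\theta$ by (3.1). For almost every $t$, this gives
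$$\frac12\frac{\mathrm d}{\mathrm dt}W_t^2\le\eta\,\mathbb E_{x\sim\Phi_t}\Big[\delta_t(x)\,\alpha\,\mathbb E\big[\nabla\sigma(x;\theta)^\top(\theta-\theta^*)\big]\Big]+Cv_t.$$
By Taylor's formula and (A.1), the factor multiplying $\delta_t(x)$ is $e_t(x)+O(1/\alpha)$.

We have $\delta_t=\gamma P^{\pi_t}e_t-e_t$. Since $\gamma\Phi_tP^{\pi_t}\le\Phi_t$, Jensen's inequality gives $\|\gamma P^{\pi_t}e_t\|\le\sqrt\gamma\|e_t\|$. Therefore
$$\frac12\frac{\mathrm d}{\mathrm dt}W_t^2\le-\eta(1-\sqrt\gamma)\|e_t\|^2+\frac{C\eta}\alpha\|e_t\|+Cv_t\le-c\eta\|e_t\|^2+\frac{C\eta}{\alpha^2}+Cv_t.$$
At a restart, $W_t$ drops from at least $2D$ to at most $D$. Summing over epochs,
$$\eta\int_0^T\|e_t\|^2\,\mathrm dt+N(T)\le C\Big(1+\frac{\eta T}{\alpha^2}+\int_0^Tv_t\,\mathrm dt\Big).\tag{A.3}$$
Since $v_t\le C$, the time average of $\|e_t\|^2$ is at most $C(\alpha^{-2}+\eta^{-1})$. If $\eta\ge C\chi$ with $C$ large, we instead insert (A.2) and absorb its last term into the left side. The average is then at most $C(\alpha^{-2}+(\eta T)^{-1})$, and the bound on $N(T)$ follows.

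**The actor.** As in Zhang et al. (2021), (2.1) and (3.2) imply
$$(1-\gamma)\big(J(\pi^*)-J(\pi_t)\big)=-\frac{\mathrm d}{\mathrm dt}\mathbb E_{\mathcal E^*}\mathrm{KL}(\pi^*\|\pi_t)-\mathbb E_{\mathcal E^*}\langle e_t,\pi^*-\pi_t\rangle.$$
We have $\mathcal E^*\otimes(\pi^*+\pi_t)\le2\kappa\Phi_t/(1-\gamma)$, so the last term is at most $C\sqrt\kappa\|e_t\|$ in absolute value. Integration and the Cauchy–Schwarz inequality finish the proof. ∎

### A.2 Tools for the Lower Bounds

Replacing $(\alpha,\eta,R,B)$ by $(B\alpha,B^2\eta,BR,1)$ leaves the algorithm unchanged. We therefore assume that $B=1$ and $R\ge M_0$.

For $L\ge3$, let $\mathrm{cl}_L$ be an odd $C^2$ function that equals the identity on $[-L,L]$ and satisfies $|\mathrm{cl}_L|\le L+2$ and $|\mathrm{cl}_L'|,|\mathrm{cl}_L''|\le1$.

**Lemma A.1 (Affine Functions).** Suppose that $\tilde\sigma-\mathrm{cl}_L$ is $2$-periodic with mean zero. Suppose also that $\|x\|_1\le1/K$ on $\mathcal S\times\mathcal A$, where $K\ge1$ and $[-K,K]^d$ has Gaussian measure at least $1/10$. Then $u_0+u^\top x$ has a representation of norm at most $C(|u_0|+\|u\|)$, with $C$ absolute.

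Let $\theta^0\sim\rho_0$ and $\mathcal H=L^2(\rho_0;\mathbb R^{d+2})$. For a displacement $\Theta\in\mathcal H$, put
$$Q_x(\Theta)=\alpha\,\mathbb E\,\sigma(x;\theta^0+\Theta/\alpha).$$
Its gradient in $\mathcal H$ is $\nabla Q_x=\nabla_\theta\sigma(x;\theta^0+\Theta/\alpha)$. By Brenier's theorem, every $\rho$ arises from some $\Theta$ with $\|\Theta\|=\widetilde W_2(\rho,\rho_0)$. From now on, subscripts of $Q$, $\delta$ and $\Phi$ refer to pairs and not to time.

Let $Z_0$ and $Z(u)$ be the gradients of $\beta(b)w_0$ and $\beta(b)w^\top u$ at $\theta^0$. With $k_0=\mathbb E[\beta'(b)^2+\beta(b)^2]\in(0,1]$,
$$\|Z_0\|^2=k_0,\qquad\langle Z_0,Z(u)\rangle=0,\qquad\langle Z(u),Z(u')\rangle=k_0\,u^\top u'.$$

**Lemma A.2 (Linearization).** Let $\tilde\sigma=\mathrm{cl}_L$, $\|x\|\le1$ and $\|\Theta\|\le K\le\alpha$. Then
$$\|\nabla Q_0-Z_0\|\le\varrho,\qquad\|\nabla Q_x-\nabla Q_0-Z(x)\|\le\varrho\|x\|,$$
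where $\varrho=C(e^{-cL^2}+\sqrt{K/\alpha})$ and $c,C$ are absolute.

Both lemmas are proved in §B.2.

### A.3 Proof of Theorem 4.4

We choose a small absolute constant $A$, then a small $\vartheta$ depending on $R$, then a small $\iota$, and finally a large $\alpha$. Here $o(1)$ denotes a quantity that vanishes as $\alpha\to\infty$ and then $\iota\to0$, uniformly over $\eta\ge1$ and over epochs.

**The network.** Choose $\epsilon$ such that $1/(\pi\epsilon)$ is an integer and $\Lambda=\alpha\epsilon\in[A^2/2,A^2]$. Put
$$\tilde\sigma(z)=\mathrm{cl}_{1/\iota}(z)+A\iota\epsilon^2\,\Psi(z/\epsilon),\qquad\Psi(y)=\sin y+\tfrac1{20}\sin3y.$$
Let $m_1=1/2$ and $m_2=3/4$, and define $H_j>0$ by $e^{-H_j^2/2}=m_j$. For a standard normal variable $G$,
$$F_j(y):=\Psi(y)-\mathbb E\Psi(y+H_jG)=f_j(\sin y),\qquad f_j(X)=(1-m_j)X+\frac{1-m_j^9}{20}(3X-4X^3).$$
Direct calculation gives
$$f_1'\ge\tfrac1{20}\ \text{ on }[-1,1],\qquad f_2(1)>0,\qquad f_2'(1)<0.\tag{A.4}$$
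Thus the maximum point of $F_1$ is a local minimum of $F_2$ with positive value. This is the trap.

**The MDP.** There is one state, $s=0$. Let $n=\lceil\alpha\rceil$, and let $\mathbf e_1,\mathbf e_2,\mathbf g_1,\dots,\mathbf g_n$ be the coordinate vectors of the action space. Put
$$(\xi_1,\xi_2,\xi_3)=(\mathbf e_1,\vartheta\mathbf e_2,\iota\mathbf e_2),\qquad(c_1,c_2,c_3)=(1,\vartheta,\iota).$$
The actions are
$$a_0=0,\qquad a_{j,i}=\epsilon(H_j\mathbf g_i-\iota\xi_j)\quad(j=1,2,\ i\le n),\qquad a_3=-\epsilon\iota\xi_3.$$
The reward is $r(a)=\epsilon\iota+(\mathbf e_1+\mathbf e_2)^\top a$. It equals $\epsilon\iota(1-c_j)$ on group $j$, so $a_0$ is optimal.

Let $\pi_0$ be uniform on $\{a_0,a_3\}$. Let $\tilde\phi_0$ spread mass $4\iota$ uniformly over each of groups 1 and 2, and split the rest equally between $a_0$ and $a_3$. Lemma A.1 with $K=1/(3\epsilon)$ shows that the instance belongs to $\mathfrak C(M_0,1/\iota+3)$.

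Write $p=\pi_t(a_3)$. Then
$$J(\pi^*)-J(\pi_t)=2\epsilon\iota^2p.\tag{A.5}$$
The sampling distribution is $\frac14\tilde\phi_0+\frac34\pi_t$, so groups 1 and 2 have weights $\Phi_1=\Phi_2=\iota$. By symmetry and uniqueness of the flow, the critic is constant on each group. Let $Q_j$ be its average over group $j$, and put $q_j=(Q_0-Q_j)/(\epsilon\iota)$. This is the critic's estimate of $c_j$.

**A reduced model.** Modulo $2\pi$, the density of $w_0^0/\epsilon$ tends uniformly to a constant. Its quantile transform $y^0$ is therefore a uniform phase that differs from it by $o(1)$. Write
$$\beta=\beta(b^0),\qquad y=y^0+\Theta_{w_0}/\Lambda,\qquad u=\langle Z(\mathbf e_2),\Theta\rangle,$$
and define
$$\bar q_j(\Theta)=\langle Z(\xi_j),\Theta\rangle+A\Lambda\,\mathbb E[\beta F_j(y)],\qquad j=1,2.$$
We claim that, uniformly on bounded subsets of $\mathcal H$,
$$\nabla Q_0=Z_0+o(1),\qquad\nabla q_j=\nabla\bar q_j+o(1)\quad(j=1,2),\qquad\nabla q_3=\iota\big(Z(\mathbf e_2)+o(1)\big).\tag{A.6}$$

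Consider first the term $\mathrm{cl}_{1/\iota}$ of the activation. By Lemma A.2, it contributes $Z_0+O(\varrho)$, then $Z(\xi_j)+O((\varrho+n^{-1/2})/\iota)$, and then $\iota Z(\mathbf e_2)+O(\iota\varrho)$ to the three gradients. Note that $\varrho/\iota=o(1)$.

The periodic term contributes $O(\epsilon)$ to $\nabla Q_0$ and $O(\iota^2)$ to $\nabla q_3$. For $j=1,2$, it contributes $O(\epsilon)$ outside the coordinate $w_0$. In that coordinate it contributes
$$A\beta(b)\Big[\Psi'(w_0/\epsilon)-\frac1n\sum_{i=1}^n\Psi'\big(w_0/\epsilon+w^\top(H_j\mathbf g_i-\iota\xi_j)\big)\Big].$$
Replacing $(b,w)$ by their initial values and dropping $\iota\xi_j$ costs $O(\alpha^{-1}+\iota)$ in $L^2$. Since $\Psi$ has only two harmonics, replacing the average by its Gaussian expectation costs $O(n^{-1/2})$, uniformly in the phase. The result is $A\beta F_j'(y)+o(1)$, which proves (A.6).

All these functions vanish at $\Theta=0$. Hence also $q_j=\bar q_j+o(1)$ and $q_3=\iota(u+o(1))$.

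Let $\mathcal V=\sum_{j=1,2}(c_j-\bar q_j)\nabla\bar q_j$. On bounded sets, this field is bounded and Lipschitz, uniformly in $\alpha$ and $\iota$.

**Lemma A.3 (Trapping).** There are absolute constants $A>0$ and $\tau_1\ge1$ such that the following holds for $R\ge2\sqrt{\tau_1}$ and sufficiently small $\vartheta=\vartheta(R)$. The solution of $\bar\Theta'=\mathcal V(\bar\Theta)$ with $\bar\Theta(0)=0$ satisfies
$$\|\bar\Theta(\tau)\|\le\sqrt\tau,\qquad\langle Z_0,\mathcal V(\bar\Theta)\rangle=0.$$
Along it, $|u|$ first reaches $2R$ at a time $\tau_2\in(\tau_1,CR/\vartheta]$, and $\int_0^\tau u\le-c\vartheta$ for all $\tau\in[\tau_1,\tau_2]$.

The proof is in §B.3.

**Comparison with the true flow.** Start an epoch at time zero with any value of $p$, and ignore restarts for now. Let primes denote derivatives in $\tau=\eta\epsilon^2\iota^3t$. Put
$$\Theta=\alpha(\theta_t-\theta^0),\qquad e_j=c_j-q_j,\qquad\hat e=\sum_{j=1}^3\Phi_je_j,\qquad\lambda=\frac{\mathbb E_\Phi\delta}{\epsilon^2\iota^3}.$$
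We work on the initial part of $[0,\tau_2]$ on which $\|\Theta-\bar\Theta\|\le1$. There $q_3$, $e_3$ and $\hat e$ are $O(\iota)$.

Since $\delta_j=\delta_0-\epsilon\iota e_j$, equation (3.1) becomes
$$\Theta'=\lambda\Big(\nabla Q_0-\epsilon\iota\sum_{j=1}^3\Phi_j\nabla q_j\Big)+\sum_{j=1}^3\frac{\Phi_j}\iota(e_j-\hat e)\nabla q_j=\lambda\big(Z_0+o(1)\big)+\mathcal V(\Theta)+o(1).\tag{A.7}$$
The definition of $\delta$ gives
$$\epsilon^2\iota^3\lambda=-\tfrac12Q_0+\epsilon\iota\big(1-\tfrac12pq_3-\hat e\big).$$
The $p$-derivative of the last bracket is $O(\iota)$, and (3.2) gives $p'=O(1/(\eta\epsilon\iota))$. Differentiating and using (A.7), we get
$$\epsilon^2\iota^3\lambda'=-\big(k_0/2+o(1)\big)\lambda-\tfrac12\langle Z_0,\mathcal V(\Theta)\rangle+o(1).$$
Initially $\epsilon^2\iota^3\lambda=O(\epsilon)$. Multiply by the sign of $\lambda$, integrate, and use $\langle Z_0,\mathcal V(\bar\Theta)\rangle=0$. This yields
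$$\int_0^\tau|\lambda|\le o(1)+C\int_0^\tau\|\Theta-\bar\Theta\|.$$
By (A.7) and Grönwall's inequality, $\Theta=\bar\Theta+o(1)$ on all of $[0,\tau_2]$.

**Repetition.** No restart occurs before $\tau_1$, because $\|\Theta\|\le\sqrt{\tau_1}+o(1)<R$ until then. A restart does occur before $\tau_2$. Indeed, every law in the restart ball has $|q_3|\le\iota(R+o(1))$, whereas the flow without restarts reaches $|q_3|=\iota(2R+o(1))$. Every epoch thus lasts $\Theta(\alpha^2/\eta)$ in the original time.

By (3.2),
$$\Big(\log\frac p{1-p}\Big)'=-\frac{u+o(1)}{\eta\epsilon\iota}.$$
By Lemma A.3, this logit gains at least $c\alpha/\eta$ over each epoch, and it varies by at most $C\alpha/\eta$ within one. Hence $p\to1$, and $p\ge c$ at all times if $\eta\ge\alpha$. The theorem follows from (A.5). ∎

### A.4 Proof of Theorem 4.5

We first describe the oscillator. Let $n_+=(1,1,0)$, $n_-=(1,2,1)$, $c_+=1$ and $c_-=0$. Its state is $U=(m,v)$, with $m\in\mathrm{span}(n_+,n_-)$ and $v\in\mathbb R$. For a small $\nu>0$, define
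$$g_\pm(U)=n_\pm^\top m+(1\pm\nu)(v-c_\pm),$$
$$\mathcal F_\pm(U)=\Big(-g_\pm n_\pm,\ \tfrac12(c_\pm+g_\pm-v)-(1\pm\nu)g_\pm\Big),\qquad\mathcal G(U)=(n_--n_+)^\top m+\nu(1-2v).$$

**Lemma A.4 (Robust Oscillation).** There are positive absolute constants $\nu<1/4$, $Y$, $\tau_1$, $\mu_0$ and $C$ with the following property. Let $0<\mu\le\mu_0$ and $p_\pm=(1+e^{\mp y/\mu})^{-1}$. Suppose that, on an interval starting at zero,
$$|U'-p_+\mathcal F_+(U)-p_-\mathcal F_-(U)|+|y'-\mathcal G(U)|\le\mu_0,\qquad|U(0)|\le\mu_0,\qquad|y(0)|\le Y+1.$$
Then $|U|\le C$ and $|y|\le2Y+1$ on the interval, and $|y(\tau)|\le Y$ for $\tau\ge\tau_1$.

The proof is in §B.4.

**The instance.** Choose a small $\mu$ depending on $R$, and put
$$\tilde\sigma=\mathrm{cl}_{1/\mu},\qquad\omega=\frac{25\mu}{k_0\eta},\qquad\varepsilon=\mu\sqrt\omega.$$
Now $o(1)$ denotes a quantity that vanishes as $\alpha,\eta\to\infty$ and then $\mu\to0$, uniformly in time. Constants in $O(\cdot)$ may depend on $R$, while $c$ and $C$ are absolute.

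In $\mathbb R^3\times\mathbb R\times\mathbb R$, let
$$\xi_0=0,\quad\xi_2=(0,0,1),\quad\xi_3=(0,\tfrac12,0),\quad\xi_+=(n_+,1+\nu,-\nu),\quad\xi_-=(n_-,1-\nu,0),$$
$$\xi_1=\varepsilon\big(\xi_--\xi_++\tfrac12\xi_2\big).$$
Write $x_j=\xi_j/5=(s_j,a_j)\in\mathbb R\times\mathbb R^4$. The states are $0$ and $1/5$, and the actions are the six $a_j$. The pairs $x_\pm$ lie at state $1/5$, and the other $x_j$ lie at state $0$.

At either state, action $a_j$ has reward $1-c_j$, where $c_\pm$ are as above and
$$(c_0,c_1,c_2,c_3)=(0,-\varepsilon/2,1,0).$$
Action $a_3$ leads to state $1/5$, and every other action leads to state $0$. The vectors $a_2,a_3,a_+,a_-$ form a fixed basis of $\mathbb R^4$, and the values at $a_1$ agree with affine extension. So the reward and the transition probabilities are affine functions with bounded coefficients. Lemma A.1 with $K=1$ gives Assumption 4.2, with $\varphi$ uniform.

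The initial state is $0$. The policy $\pi_0$ is uniform on $\{a_0,a_1\}$ at state $0$ and on $\{a_+,a_-\}$ at state $1/5$. The base distribution gives mass $8\omega$ to $x_3$ and divides the rest equally among $x_0,x_1,x_2$.

Always playing $a_1$ is optimal. Hence $\zeta=\log2$, $\kappa\le4$ and $\chi=1/(8\omega)$, which is proportional to $\eta$. With $p_1=\pi_t(a_1|0)$,
$$J(\pi^*)-J(\pi_t)=\varepsilon(1-p_1).\tag{A.8}$$
Put $p_\pm=\pi_t(a_\pm|1/5)$ and $p_3=2$. Only the six pairs $x_j$ are sampled. Their weights are $\Phi_k=\omega p_k$ for $k\in\{3,+,-\}$ and $\Phi_2=(1-8\omega)/12$. The weights $\Phi_0,\Phi_1$ are affine in $p_1$ and have constant sum.

**The kernel.** Put $q_j=Q_0-Q_j$. Inner products of the $\nabla Q_j$ depend only on $\rho_t$, so we may evaluate them in an optimal coupling with $\rho_0$. Lemma A.2 gives, at all times,
$$\frac{25}{k_0}\langle\nabla Q_j,\nabla Q_k\rangle=25+\xi_j^\top\xi_k+o(1),\qquad\|\nabla q_1\|=O(\varepsilon).$$
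Integrating the same lemma along the segment from $0$ to $\Theta$ gives $Q_j=O(1)$ and
$$q_1=\varepsilon\big(q_--q_++\tfrac12q_2+o(1)\big).\tag{A.9}$$

Use the time $\tau=\mu t$, and define
$$\lambda=(\lambda_0,\lambda_2)=\omega^{-1}(\Phi_0\delta_0+\Phi_1\delta_1,\ \Phi_2\delta_2),\qquad\bar\delta=\max_{k\in\{3,+,-\}}|\delta_k|=O(1).$$
In (3.1), substitute $\nabla Q_1=\nabla Q_0-\nabla q_1$. Since $\delta_1-\delta_0=O(\varepsilon)$, the term $\omega^{-1}\Phi_1\delta_1\nabla q_1$ has norm $O(\varepsilon|\lambda|+\varepsilon^2/\omega)$, and $\varepsilon^2/\omega=\mu^2$. Therefore
$$Q_j'=\sum_{k\in\{0,2\}}(25+\xi_j^\top\xi_k)\lambda_k+\sum_{k\in\{3,+,-\}}(25+\xi_j^\top\xi_k)p_k\delta_k+o(1)(1+|\lambda|).\tag{A.10}$$
The same expansion bounds the speed of $\rho_t$, in the metric $\widetilde W_2$ and the time $\tau$, by $C(1+|\lambda|+\bar\delta)$.

**The well-sampled pairs.** Direct calculation gives
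$$\omega\lambda_0=(\Phi_0+\Phi_1)(1-Q_0/2)+\mathrm{rem}_0,\qquad\omega\lambda_2=\Phi_2(Q_0/2-Q_2)+\mathrm{rem}_2.$$
The remainders are linear in $(\varepsilon,q_1)$, with coefficients polynomial in $p_1$. They are thus $O(\varepsilon)$. Since $p_1'=O(\varepsilon/\mu)$, their derivatives are $o(1)(1+|\lambda|)$. By (A.10),
$$\omega\lambda'=-\big(\Gamma+o(1)\big)\lambda+\mathbf b,\qquad\Gamma=\frac1{24}\begin{pmatrix}275&275\\25&27\end{pmatrix},\qquad|\mathbf b|\le C(1+\bar\delta).$$
The matrix $\Gamma$ has positive trace and determinant. Measuring time from the start of the epoch, a quadratic Lyapunov function gives
$$|\lambda(\tau)|\le\frac C\omega e^{-c\tau/\omega}+\frac C\omega\int_0^\tau e^{-c(\tau-s)/\omega}\big(1+\bar\delta(s)\big)\,\mathrm ds.\tag{A.11}$$
For $\tau\ge\sqrt\omega$, it follows that $\lambda=O(1)$, $Q_0=2+o(1)$ and $q_2=1+o(1)$.

**The rarely sampled pairs.** Define $(m,v,z)$, with $m\in\mathrm{span}(n_+,n_-)$, by the four equations $q_j=\xi_j^\top(m,v,z)$ for $j\in\{2,3,+,-\}$. Subtracting the equations (A.10) gives
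$$(m,v,z)'=-\lambda_2\xi_2-\sum_{k\in\{3,+,-\}}p_k\delta_k\xi_k+o(1)(1+|\lambda|).$$
The first term affects only $z=q_2$. By (A.11), $U=(m,v)$ is therefore $o(1)$ at time $\sqrt\omega$. After that time,
$$\delta_\pm=g_\pm(U)+o(1),\qquad\delta_3=\tfrac12\Big(v-\sum_\pm p_\pm\big(c_\pm+g_\pm(U)\big)\Big)+o(1).$$
Put $y=\mu\log(p_+/p_-)$. We obtain
$$U'=p_+\mathcal F_+(U)+p_-\mathcal F_-(U)+o(1),\qquad y'=q_--q_+=\mathcal G(U)+o(1).$$

**Restarts.** Suppose that an epoch begins with $|y|\le Y$, as the first one does. Up to time $\sqrt\omega$, the variable $y$ moves by $o(1)$. From then on, Lemma A.4 applies and gives $\bar\delta\le C$.

By (A.11), the $\widetilde W_2$-length of the critic's path up to time $\tau_1+1$ is bounded by an absolute constant. We take $M_0$, and hence $R$, larger than this constant. The epoch then lasts at least $\tau_1+1$, so the next one, if there is one, also begins with $|y|\le Y$. By induction, $|y|\le2Y+1$ for all time.

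Now measure $\tau$ from the start of the algorithm. By (3.2) and (A.9),
$$\log\frac{p_1}{1-p_1}=-\frac\varepsilon\mu\Big(y(\tau)+\int_0^\tau\big(\tfrac12q_2+o(1)\big)\Big).$$
In each epoch, $q_2=1+o(1)$ except during the first $\sqrt\omega$ units of time, when $q_2=O(1)$. The logit is therefore at most $\sqrt\omega\,(C-\tau/4)$. Hence $p_1\le2/3$ at all times and $p_1\to0$. Since $\varepsilon$ is a constant multiple of $\eta^{-1/2}$, (A.8) proves the theorem. ∎

### A.5 Proof of Corollary 4.6

Theorem 4.3 gives the upper bound. Since $BD\ge M$, both lower-bound theorems apply. Theorem 4.5 gives the term $\eta^{-1/2}$, which exceeds $\alpha^{-1}$ when $\eta<\alpha$. When $\eta\ge\alpha$, Theorem 4.4 gives the term $\alpha^{-1}$.

For the term $T^{-1}$, take one state, actions $\{0,1\}$, reward $r(a)=a$, activation $\mathrm{cl}_3$, and uniform $\pi_0$ and $\tilde\phi_0$. The critic is bounded by a constant, so action $0$ has probability at least $c$ for $t\le1$. Thus $\mathrm{Gap}(T)\ge c/T$. ∎

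## B Proofs of Supporting Lemmas

### B.1 The Examples Satisfy the Original Assumptions

Zhang et al. (2021) allow $\beta=\tanh$ and any odd, bounded, Lipschitz and smooth activation. They require $r$ and each $P(s'|\cdot)$ to be multiples of mixtures $\int\tilde\sigma\,\mathrm d\psi$, where the $\psi$ are probability measures. These must have bounded chi-squared divergence from the Gaussian. Their pairwise differences must be bounded in the norm dual to $\|\nabla f\|_{2,\psi'}$, for each such measure $\psi'$. The multipliers must be integrable and square integrable over states, which here means bounded, since there are at most two states.

Let $h$ represent $f$ with norm at most $M$. Since $\tilde\sigma$ is odd, we may take $h$ odd. Let $\psi$ have density $1+(h^+-\mathbb Eh^+)/M$ with respect to the Gaussian. This density is at least $1/2$, its variance is at most $1/2$, and $f=2M\int\tilde\sigma\,\mathrm d\psi$.

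For three such measures, the Cauchy–Schwarz and Gaussian Poincaré inequalities give
$$\Big|\int g\,\mathrm d(\psi_1-\psi_2)\Big|\le\sqrt2\,\|\nabla g\|_{2,\rho_0}\le2\|\nabla g\|_{2,\psi_3}.$$
So the original assumptions hold with constants independent of $\alpha$ and $\eta$.

### B.2 Proofs of Lemmas A.1 and A.2

**Lemma A.1.** Let $\psi$ be the law under which $w_0$ is uniform on $[0,2]$ and $w$ is an independent Gaussian conditioned on $[-K,K]^d$. Its density with respect to the Gaussian is bounded by an absolute constant. Each coordinate of $w$ has the same variance $v\ge c$.

On the support of $\psi$ we have $|w_0+w^\top x|\le3$. Averaging the activation over $w_0$ therefore gives $1+w^\top x$. Hence $h=(u_0+u^\top w/v)\,\mathrm d\psi/\mathrm d\rho_0$ represents $u_0+u^\top x$ and has the stated norm. ∎

**Lemma A.2.** Consider the gradients of
$$\beta(b)\big[\mathrm{cl}_L(w_0+w^\top x)-\mathrm{cl}_L(w_0)\big]\qquad\text{and}\qquad\beta(b)\,w^\top x.$$
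Both are bounded by $C(\|x\|+|w^\top x|)$, and they agree when $|w_0|,|w^\top x|<L/2$. At $\theta^0+\Theta/\alpha$, this event fails with probability $P_0\le C(e^{-cL^2}+K^2/\alpha^2)$. By Hölder's inequality, the two gradients differ in $L^2$ by at most $C\|x\|(P_0^{1/4}+K/\alpha)$.

The second gradient differs from its value $Z(x)$ at $\theta^0$ by at most
$$C\|x\|\,|\Theta|/\alpha+C\,|x^\top w^0|\min\{1,|\Theta|/\alpha\}.$$
By Hölder's inequality again, this has $L^2$ norm at most $C\|x\|\sqrt{K/\alpha}$. This proves the second estimate. The first follows in the same way, with $w_0$ in place of $w^\top x$. ∎

### B.3 Proof of Lemma A.3

The equation is the gradient flow of $\frac12\sum_j(c_j-\bar q_j)^2$, whose initial value is at most $1$. Hence $\int\|\bar\Theta'\|^2\le1$, and $|u|\le\|\bar\Theta(\tau)\|\le\sqrt\tau$.

Put $E_j=(c_j-\bar q_j)/(A\Lambda)$. The phases satisfy $y'=A^2\beta\sum_jE_jF_j'(y)$. The reflection $y\mapsto\pi-y$ preserves this equation and the uniform law, and it changes the sign of $F_j'$. Thus $\mathbb E[\beta^2F_j'(y)]=0$, which gives $\langle Z_0,\mathcal V(\bar\Theta)\rangle=0$.

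With $X=\mathrm{sign}(\beta)\sin y$, we have
$$(\mathrm{artanh}\,X)'=A^2|\beta|\big(E_1f_1'(X)+E_2f_2'(X)\big),\qquad E_2=\frac{\vartheta(1-u)}{A\Lambda}-\mathbb E\big[|\beta|f_2(X)\big].\tag{B.1}$$
By (A.4), there is $X_*\in(0,1)$ such that $f_2>0$ and $f_2'<0$ on $[X_*,1]$. Put $g=\mathbb E|\beta|\cdot\min_{[X_*,1]}f_2$, and choose $\vartheta$ with $\vartheta(1+2R)\le gA^3/8$.

Let $\tau_2\le\infty$ be the first time at which $|u|=2R$. Then $\tau_2\ge4R^2$. Until that time, the first term of $E_2$ is at most $g/4$ in absolute value, so $|E_2|\le C$.

**Entering the trap.** We have
$$E_1'=-\big(k_0+O(A^2)\big)E_1+O(A^2)E_2,\qquad E_1(0)\ge A^{-3}.$$
Thus $E_1(\tau)\ge A^{-3}e^{-2\tau}-CA^2$ up to time $\tau_2$. By (A.4) and (B.1), $\mathrm{artanh}\,X$ increases by at least $c|\beta|/A$ during $[0,1]$.

The event $\Omega=\{X(1)\ge X_*\}$ therefore has probability tending to one as $A\to0$. For small $A$, whenever $X\ge X_*$ on $\Omega$, we have $\mathbb E[|\beta|f_2(X)]\ge3g/4$ and hence $E_2\le-g/2$.

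**Staying in the trap.** While $E_2\le-g/4$, we have for small $A$
$$E_1f_1'(X_*)+E_2f_2'(X_*)\ge-CA^2+g|f_2'(X_*)|/4>0.$$
So no neuron of $\Omega$ can leave $[X_*,1]$, and the stronger inequality $E_2\le-g/2$ persists. By continuity, it holds from time $1$ until $\tau_2$.

Finally, $u'=k_0\vartheta A\Lambda E_2$. Up to time $\tau_2$, this gives
$$u(\tau)\le k_0\vartheta A\Lambda\big(C-\tfrac g2(\tau-1)^+\big).$$
Hence $\tau_2\le CR/\vartheta$. Integrating once more gives $\int_0^\tau u\le-c\vartheta$ beyond an absolute time $\tau_1\ge1$. ∎

### B.4 Proof of Lemma A.4

**The two linear flows.** For a sign $\varsigma$, let $U_\varsigma=(0,c_\varsigma)$. Let $\Pi_\varsigma$ be the orthogonal projection of $\mathrm{span}(n_+,n_-)$ onto the line perpendicular to $n_\varsigma$. Write
$$m=\Pi_\varsigma m+\varsigma\ell n_\varsigma,\qquad v=c_\varsigma-\varsigma e,\qquad k=1+\varsigma\nu.$$
Under $U'=\mathcal F_\varsigma(U)$, the vector $\Pi_\varsigma m$ is constant and
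$$\ell'=ke-|n_\varsigma|^2\ell,\qquad e'=-\tfrac12e-(k-\tfrac12)\big(ke-|n_\varsigma|^2\ell\big).$$
The matrix of this system has negative trace, determinant $|n_\varsigma|^2/2$ and positive off-diagonal entries. Its solutions decay exponentially, uniformly for $\nu\le1/4$, and nonnegative solutions stay nonnegative.

The trajectory from $U_{-\varsigma}$ starts at $(\ell,e)=(0,1)$. Along it,
$$\varsigma\mathcal G=(n_--n_+)^\top n_\varsigma\,\ell+\nu(2e-1),$$
and the coefficient of $\ell$ is $1$ or $3$. On an initial interval of absolute length we have $e\ge3/4$, and the integral of $\ell$ over that interval is at least $c$.

Define
$$\mathcal B_\varsigma=\big\{U:\ |\Pi_\varsigma m|\le\nu^2,\ \ |U-U_\varsigma-(\Pi_\varsigma m,0)|\le\nu^2/10\big\}.$$
The angle between $n_+$ and $n_-$ has cosine $\sqrt3/2<0.87$. So $|\Pi_\varsigma m|\le0.97\nu^2$ on $\mathcal B_{-\varsigma}$.

A trajectory of $\mathcal F_\varsigma$ started in $\mathcal B_{-\varsigma}$ stays within $C\nu^2$ of the one started at $U_{-\varsigma}$. Let $I(\tau)=\varsigma\int_0^\tau\mathcal G$ along it. Fixing $\nu$ small enough, we obtain:

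- (a) $I(\tau)\ge\nu\tau/4$ for $\tau\le\nu^{-1/2}$.
- (b) $I(\tau)\le C_1-\nu\tau/2$ for all $\tau$, with $C_1$ absolute.
- (c) For $\tau\ge\nu^{-1/2}$, both inequalities defining $\mathcal B_\varsigma$ hold with slack at least $\nu^2/100$.

For (a), use $2e-1\ge1/2$ on the initial interval and $I\ge c-2\nu\tau$ afterwards. Parts (b) and (c) follow from exponential decay and the conservation of $\Pi_\varsigma m$. Put $Y=C_1+1$.

**The perturbed system.** In this paragraph, $o(1)$ refers to $\mu_0\to0$. Say that a $\varsigma$-phase starts when $U\in\mathcal B_{-\varsigma}$ and $-\sqrt\mu\le\varsigma y\le Y+1$.

Near $\mathcal B_{-\varsigma}$ we have $\varsigma\mathcal G\ge\nu/2$. So $\varsigma y\ge\sqrt\mu$ after a time $o(1)$, during which $U$ moves by $o(1)$. While $\varsigma y\ge\sqrt\mu/2$, we have $p_{-\varsigma}=o(1)$. On bounded intervals, $U$ then stays within $o(1)$ of a trajectory of $\mathcal F_\varsigma$ from $\mathcal B_{-\varsigma}$, and $\varsigma y$ changes by $I(\tau)+o(1)\tau$.

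By (a), $\varsigma y$ stays above $\sqrt\mu$ for a time $\nu^{-1/2}$. By (b), it rises by at most $C_1+o(1)$ and returns to $\sqrt\mu$ within time $2(Y+C_1+2)/\nu$. By (c), $U\in\mathcal B_\varsigma$ at that moment, so a $(-\varsigma)$-phase starts. The phases thus alternate for as long as the solution is defined. Since each begins in one of the two fixed sets $\mathcal B_\pm$, errors do not accumulate.

It remains to start the first phase. If $y(0)\ge-\sqrt\mu$, a $+$-phase starts at once. Otherwise $U$ stays within $o(1)$ of $U_-=0$ and $y'=\nu+o(1)$, so a $+$-phase starts within time $2(Y+1)/\nu$.

The first phase therefore ends before an absolute time $\tau_1$, and $|y|\le2Y+1$ until it does. Every later phase starts with $|y|=\sqrt\mu$ and so has $|y|\le Y$. The bound on $U$ holds in each phase. ∎

## C Conclusions and Limitations

The worst-case suboptimality of restarted mean-field AC is $\Theta(T^{-1}+\alpha^{-1}+\eta^{-1/2})$. Any better guarantee needs a different algorithm or stronger assumptions, and state coverage is one assumption that removes the floor in $\eta$.

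The lower bounds are worst-case statements over the admissible class, for $\alpha$ and $\eta$ above fixed constants. The activation in Theorem 4.4 depends on $\alpha$, although its regularity constants do not, and the input dimension grows with $\alpha$. In both examples, the initial policy is supported on two actions per state. We do not determine the floor for a fixed analytic activation such as $\tanh$, or for a uniform initial policy. We have not optimized the dependence on $\gamma$, $\kappa$ or $R$.
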